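# Is the Sparse Computational-Statistical Tradeoff Universal? Single-Index Models under Product Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian inputs, efficiently learning a $k$-sparse single-index model of generative exponent $s\ge2$ takes about $\min\{k^s,d^{s/2}\}$ samples. We ask whether this rate survives when the input coordinates are i.i.d. from another sub-Gaussian law with the same mean and variance. We show that the Gaussian is the only such law for which the rate is correct for all links. If $r\ge4$ is the order of the first nonzero even cumulant, the rate for $k\le\sqrt d$ becomes $k^{s(1-2/r)+O(1)}$. On the hypercube, and on every design with nonzero excess kurtosis, this is nearly the square root of the Gaussian rate.

For symmetric designs, smooth noisy links and well-spread signals, we determine the sample complexity up to polylogarithmic factors at every polynomial sparsity level. The upper bound comes from one polynomial-time algorithm, which uses the gradients of a two-layer network and does not know the design. The matching lower bounds hold for estimation, against both statistical query algorithms and low-degree estimators. The resulting phase diagram has transitions beyond $k=\sqrt d$, and polynomial gaps between detection and estimation.

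## 1 Introduction

In a single-index model, the label $y\sim p(\cdot\mid\langle\theta,z\rangle)$ depends on an input $z\in\mathbb R^d$ through one unknown unit vector $\theta$. For Gaussian inputs, the cost of finding $\theta$ efficiently is governed by the generative exponent $s$ of the link $p$ (Damian et al., 2024). Chen et al. (2026) showed that two-layer networks attain the optimal rates. They use $\tilde O(d^{s/2}\vee d)$ samples in general, and $\tilde O(k^s)$ samples for a random $k$-sparse signal with $k=o(\sqrt d)$. Their statistical query (SQ) lower bound completes a phase diagram in which, for $s\ge2$, sparsity stops helping at $k=\sqrt d$.

That analysis relies on Hermite orthogonality, and Chen et al. leave non-Gaussian inputs as an open direction. The first case to settle is that of independent coordinates, which includes the Boolean hypercube. Here one might expect nothing to change. If $\theta$ is spread over polynomially many coordinates, then $\langle\theta,z\rangle$ is nearly Gaussian, and the label distribution is nearly the same as before.

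We show that this expectation is wrong by a polynomial factor. The corrections to the central limit theorem are small, but they carry information about the support of $\theta$ in low degree. For large $s$, they are much easier to use than the degree-$s$ signal.

### 1.1 Contributions

**Theorem 1.1 (Informal).** *Let the input coordinates be i.i.d. from a symmetric law whose first non-Gaussian moment has order $r$, and let the link be smooth and noisy. An explicit quantity $n^\star(d,k)$, given in (2.2), has the following properties.*

- *A polynomial-time gradient-based algorithm recovers every well-spread $k$-sparse signal from $\tilde O(n^\star)$ samples.*
- *SQ algorithms and low-degree estimators need $\tilde\Omega(n^\star)$ samples.*

*For $k\le\sqrt d$, we have $n^\star=k^{s_\nu}$ for an integer $s_\nu$ with $s(1-2/r)<s_\nu\le s(1-2/r)+2$.*

For example, when $s=5$ the Gaussian rate is $\min\{k^5,d^{5/2}\}$, while the hypercube rate is $\min\{k^3,dk^{3/2}\}$. Our contributions are as follows.

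1. **The exact tradeoff.** We prove matching bounds for all $d^\iota\le k\le d^{1-\iota}$, where $\iota>0$ is arbitrary (Theorems 4.1 and 5.1). They also match for skewed designs under a balance condition on the signal.
2. **The Gaussian is uniquely hard.** Under every non-Gaussian design, symmetric or not, the rate $k^s$ is beaten by a polynomial factor once $s>r$ (Corollary 5.2). With nonzero excess kurtosis, $\tilde O(k^{s/2+2})$ samples suffice. This is within a factor $k^2$ of the Gaussian rate for a learner who is told the support.
3. **A gap between detection and estimation.** Chen et al. note that their lower bound concerns detection, and that it is unclear whether estimation is harder in general. We exhibit single-index models where it is polynomially harder, even for low-degree estimators that see the samples themselves (Corollary 5.3).

### 1.2 Related Works

Beyond Gaussian inputs, sharp tradeoffs are known for rotationally invariant designs (Joshi et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). They are also known for functions of a bounded number of coordinates of a product design (Joshi et al., 2024). Bruna et al. (2023) and the preprint arXiv:2612.11027 study when the Gaussian analysis of SGD carries over to other designs. In sparse recovery, non-Gaussianity has been treated as a bias to be bounded (Ai et al., 2014) or removed with a known score function (Yang et al., 2017). Here it is the main source of signal.

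The closest phenomenon we know is due to Cornacchia et al. (2025), who show that randomly shifting the input mean makes single-index models easy. Such a shift changes the limiting law of $\langle\theta,z\rangle$, whereas our designs leave that law unchanged. We keep the link fixed as $k$ grows, as in the definition of the generative exponent. Hard instances on the hypercube can instead be tuned to the binomial law for each $k$ (Diakonikolas et al., 2022).

Our proofs use several known tools:

- Edgeworth expansions for smooth functions (Götze and Hipp, 1978).
- Tensor unfolding and warm starts (Montanari and Richard, 2014; Damian et al., 2025), and the noisy power method (Hardt and Price, 2014).
- SQ bounds through moments of pairwise correlations (Brennan et al., 2021).
- The cumulant method of Schramm and Wein (2022), written with a dual certificate in the spirit of Sohn and Wein (2025).

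Low-degree estimation bounds for tensors with Gaussian noise appear in Tsirkas et al. (2026) and Fu and Sohn (2026). Dudeja and Hsu (2021) found a detection-estimation gap for tensor PCA within the SQ model.

## 2 Problem Setup

Throughout, $Z\sim\mathcal N(0,1)$, and $\mathrm{He}_l$ is the monic Hermite polynomial of degree $l$. The design, the link and a number $\iota\in(0,1/2)$ are fixed, and constants may depend on them. We let $d\to\infty$ with $d^\iota\le k\le d^{1-\iota}$, and write $\bar k=\min\{k,\sqrt d\}$.

**Product designs.** We observe i.i.d. samples
$$z\sim\nu^{\otimes d},\qquad y\sim p(\cdot\mid\langle\theta,z\rangle),$$
where $\nu$ is sub-Gaussian with mean $0$, variance $1$ and cumulants $\kappa_m$. Define
$$r=\min\{m\ge4:\ m\text{ is even and }\kappa_m\ne0\}.$$
The Rademacher and uniform laws have $r=4$.

Only the Gaussian has $r=\infty$. Indeed, $r=\infty$ makes $z_1-z_2$ Gaussian, and by Cramér's theorem (1936) a sum of two independent variables is Gaussian only if both are. By convention, $\infty$ divides only $0$.

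**Links.** We assume that the link is smooth and noisy.

**Assumption 2.1.** There are a probability measure $\mu$ and a constant $c_0>0$ such that each $p(\cdot\mid x)$ has a density $\ell(x)\ge c_0$ with respect to $\mu$. The map $\ell:\mathbb R\to L^2(\mu)$ is smooth and bounded, and each of its derivatives is bounded.

Put $\zeta_l=\mathbb E[\ell(Z)\mathrm{He}_l(Z)]\in L^2(\mu)$. The generative exponent is $s=\min\{l\ge1:\zeta_l\ne0\}$. It depends only on the link.

**Example 2.2.** The assumption holds for $y=f(x)+\text{Gaussian noise}$ when $f$ and each of its derivatives are bounded. One takes $\mu$ proportional to $\inf_x p(\cdot\mid x)$. It also holds for the binary link
$$\mathbb P(y=1\mid x)=\tfrac12+c\,\mathrm{He}_s(\sqrt2x)e^{-x^2/2}$$
with small $c>0$, which has generative exponent $s$. So every exponent occurs.

**Signals.** Let $\Theta_k$ be the set of unit vectors with at most $k$ nonzero entries and $\|\theta\|_\infty\le k^{-1/2}\log d$. The sparse prior of Chen et al. lies in $\Theta_k$ with high probability. Let
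$$\Theta_k(\nu)=\Big\{\theta\in\Theta_k:\ \kappa_m\sum_i\theta_i^m=0\ \text{ for all }3\le m<r\Big\}.$$
For symmetric $\nu$, this is all of $\Theta_k$. For any $\nu$, it contains the vectors of $\Theta_k$ whose nonzero entries come in opposite pairs.

**The threshold.** Let $\omega(m)=m-2\lfloor m/r\rfloor$. For $1\le j\le s$, the *strength of degree $j$* is
$$\Lambda_j=\begin{cases}k^{-\omega(s-j)}&\text{if } r\mid s-j,\\ k^{-\omega(s)}&\text{if } j=1,\ r\mid s\text{ and }\zeta_{s+1}\ne0,\\ 0&\text{otherwise.}\end{cases}\tag{2.1}$$
In particular $\Lambda_s=1$. With the convention $1/0=\infty$, define
$$n^\star=\min\left\{\min_{j\ge1}\frac{k^j}{\Lambda_j},\quad \min_{j\ge2}\frac{d^{j/2}}{\Lambda_j},\quad \min_{j\ge3}\frac{d}{(\Lambda_j\Lambda_1^{j-2})^{1/(j-1)}}\right\}.\tag{2.2}$$
For the Gaussian design and $s\ge2$, this is the known rate $\bar k^s$. For every other design it is at most that rate.

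## 3 Overview of Techniques

**The design lowers the degree.** Take the hypercube, with $\theta_i=k^{-1/2}$ on the support, and let $x=\langle\theta,z\rangle$. For a support coordinate $i$,
$$\mathbb E[\mathrm{He}_5(x)\,z_i]=k^{-1/2}\,\mathbb E[\mathrm{He}_6(x)+5\,\mathrm{He}_4(x)]=k^{-1/2}\Big(\frac{16}{k^2}-\frac{10}{k}\Big).$$
Under the Gaussian design this correlation vanishes, and the first useful correlations have size $k^{-5/2}$. On the hypercube, a linear statistic finds the support from $\tilde O(k^3)$ samples.

In general, the $r$th cumulant contracts $r$ copies of $\theta$ in $\theta^{\otimes s}$, at the price of a factor $\sum_i\theta_i^r\approx k^{1-r/2}$. Guessing $r$ support coordinates instead would cost $k^{-r/2}$. Each contraction therefore gains a factor $k$ in correlation and $k^2$ in samples. After several contractions, a rank-one signal with squared norm about $\Lambda_j$ remains in degree $j$.

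**Three ways to use the signal.** The three terms of (2.2) correspond to three procedures:

- screening the entries of the degree-$j$ tensor;
- unfolding that tensor into a matrix;
- contracting it against a weak estimate obtained in degree one.

**Why nothing does better.** When the third procedure is best, detection is already easy below $n^\star$, so a detection lower bound cannot be tight. We bound the estimation error directly by a sum over connected hypergraphs. In that sum, degree-one observations appear as leaves, and their combined effect is exactly that of the warm start.

## 4 Gradient-based Algorithm for Product Designs

### 4.1 The Algorithm

**Label transformation.** Fix a function $\psi$ with $|\psi|\le1$ and $\langle\psi,\zeta_s\rangle_\mu\ne0$. If $\zeta_{s+1}\ne0$, we also require $\langle\psi,\zeta_{s+1}\rangle_\mu\ne0$. Such a $\psi$ exists, because two proper subspaces cannot cover $L^\infty(\mu)$.

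**Sign perturbation.** Let $J$ be a tuple of $j-1$ distinct coordinates. Take neurons with activation $x^j/j!$, first-layer weights $w_\epsilon=\sum_{i\in J}\epsilon_ie_i$, and second-layer weights $\prod_{i\in J}\epsilon_i$, where $\epsilon$ ranges over all sign patterns. Their averaged gradient for the correlation objective is
$$\mathbb E_\epsilon\Big[\prod_{i\in J}\epsilon_i\cdot\nabla_w\frac{\psi(y)\langle w,z\rangle^j}{j!}\Big|_{w=w_\epsilon}\Big]=\psi(y)\prod_{i\in J}z_i\cdot z.$$

Average this over a batch of size $b$, and set the coordinates in $J$ to zero. The resulting vectors are the fibers $\hat T_j(J,\cdot)$ of a tensor $\hat T_j$. Its entries are the batch averages of $\psi(y)z_{i_1}\cdots z_{i_j}$ at distinct indices, and zero elsewhere.

> **Algorithm 1.** Input: $\psi,s,k,b$. Every use of a tensor $\hat T_j$ draws a new batch. "Power iteration" means $\lceil\log d\rceil$ steps $v\leftarrow\hat Bv/\|\hat Bv\|$ from a uniformly random unit vector, with a new $\hat B$ at each step.
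>
> 1. **Screening.** For $1\le j\le s$, prune each fiber of $\hat T_j$ to its $k$ entries of largest magnitude. Keep the longest pruned fiber, normalized.
> 2. **Unfolding.** For $2\le j\le s$, run power iteration with $\hat B=\hat T_j\hat T_j'^{\top}$, viewing two independent tensors as $d\times d^{j-1}$ matrices.
> 3. **Warm start.** For $3\le j\le s$, draw independent copies $g_1,\dots,g_{j-2}$ of $\hat T_1$ once. Run power iteration with $\hat B=\hat T_j[\cdot,\cdot,g_1,\dots,g_{j-2}]$.
> 4. **Selection.** Output the candidate $v$ that maximizes $|\langle\hat T_s,v^{\otimes s}\rangle|$.

The algorithm uses $O(b\log d)$ samples and $\tilde O(bd^s)$ time. It uses no information about $\nu$.

### 4.2 Sample Complexity Analysis

**Theorem 4.1 (Upper bound).** *Under Assumption 2.1, there is a constant $C$ such that Algorithm 1 returns $\hat\theta$ with $|\langle\hat\theta,\theta\rangle|=1-o(1)$, with probability $1-o(1)$, in each of the following cases.*

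*(a) $\theta\in\Theta_k(\nu)$ and $b\ge n^\star\log^Cd$.*

*(b) $\theta\in\Theta_k$ and $b\ge k^{s(1-2/q)+2}\log^Cd$. Here $q\ge3$ is any fixed order with $\kappa_q\neq0$, and either $q$ is even or $\theta$ has nonnegative entries.*

*Both statements are uniform in $\theta$.*

The proof is in Appendix B. Part (b) needs neither symmetry nor balance. For instance, when the design has nonzero skewness, nonnegative signals are learned from $\tilde O(k^{s/3+2})$ samples.

## 5 Lower Bounds and the Phase Diagram

### 5.1 Matching Lower Bounds

An estimator has *degree at most $D$* if it is a finite sum of square-integrable functions, each depending on at most $D$ of the $nd$ input entries. Each summand may depend on all labels arbitrarily. This class includes polynomials of degree $D$ in the inputs, after any entrywise transformation.

A $\mathrm{VSTAT}(n)$ oracle (Feldman et al., 2017) receives a query $h(z,y)\in[0,1]$. It returns the mean $\bar h$ up to an error of $\max\{1/n,\sqrt{\bar h(1-\bar h)/n}\}$.

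**Theorem 5.1 (Lower bounds).** *Under Assumption 2.1, for every design $\nu$ there are constants $c,C>0$ and a prior on $\Theta_k(\nu)$ with the following property. Let $d$ be large, $1\le D\le d^c$, and $n\le n^\star/(2D)^C$.*

*(a) Every matrix-valued estimator $f$ of degree at most $D$, based on $n$ samples, satisfies*
$$\mathbb E\|f-\theta\theta^\top\|_F^2\ge1-d^{-c}.$$

*(b) There is a $\mathrm{VSTAT}(n)$ oracle for which every unit vector $\hat\theta$ computed from at most $e^D$ queries satisfies*
$$\mathbb E\langle\hat\theta,\theta\rangle^2\le e^{-D}+C/d.$$

The proof is in Appendix C. The zero estimator has error $1$, so (a) rules out even weak recovery. Taking $D=\log^2d$ matches Theorem 4.1(a) up to polylogarithmic factors. Saving a polynomial factor in samples requires polynomially large degree.

### 5.2 Consequences

**Corollary 5.2 (Only the Gaussian has rate $k^s$).** *Let $k\le\sqrt d$. Then $n^\star=k^{s_\nu}$, where*
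$$s_\nu=s-2\Big\lfloor\frac{s-1}{r}\Big\rfloor-\mathbf 1\{r\mid s,\ \zeta_{s+1}\ne0\}.$$
*If $\nu$ is not Gaussian, every signal in $\Theta_k$ is learned from $\tilde O(k^{s(1-2/r)+2})$ samples. For every $s>r$, this is polynomially below the Gaussian lower bound $\tilde\Omega(k^s)$.*

*Proof.* The first term of (2.2) equals $k^{s_\nu}$, so $1/\Lambda_j\ge k^{s_\nu-j}$ for all $j$. Since $d\ge k^2$, the other two terms are at least $k^{s_\nu}$. For the remaining claims, apply Theorem 4.1(b) with $q=r<\infty$, and Theorem 5.1 to the Gaussian design. ∎

For $r=4$ and $s\ge2$, evaluating (2.2) gives the following rates. The Gaussian rate is $\bar k^s$ in every row.

| Link | $n^\star$ | Transitions at $k=$ |
|---|---|---|
| $s\equiv1 \pmod 4$ | $\min\{k^{(s+1)/2},\ dk^{s/2-1}\}$ | $d^{2/3}$ |
| $s\equiv2 \pmod 4$ | $\bar k^2k^{s/2-1}$ | $d^{1/2}$ |
| $s\equiv3 \pmod 4$ | $\bar k^3k^{(s-3)/2}$ | $d^{1/2}$ |
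| $4\mid s$, $\zeta_{s+1}=0$ | $\bar k^4k^{s/2-2}$ | $d^{1/2}$ |
| $4\mid s$, $\zeta_{s+1}\ne0$ | $\min\{k^{s/2+1},\ dk^{s/2-2/3},\ d^2k^{s/2-2}\}$ | $d^{3/5},\ d^{3/4}$ |

For $s\ge5$, sparsity helps at every level, so the Gaussian plateau above $\sqrt d$ disappears. The last two rows show that the generative exponent alone no longer determines the rate.

**Corollary 5.3 (Detection-estimation gap).** *Let $r=4$, $s\in\{5,9,13,\dots\}$, $k\ge\sqrt d$ and $\theta\in\Theta_k(\nu)$. A polynomial-time test distinguishes the model from independent labels using $\tilde O(\sqrt d\,k^{(s-1)/2})$ samples. The estimation threshold $n^\star$ exceeds $\sqrt d\,k^{(s-1)/2}$ by the factor $\min\{k/\sqrt d,\sqrt{d/k}\}$. Without a time limit, $\tilde O(k)$ samples suffice for estimation.*

The proof is in Appendix B.4.

## 6 Conclusions and Future Directions

Among the product designs considered here, the rate $k^s$ characterizes the Gaussian. Under any other design, the first nonzero even cumulant moves the signal to lower degree. Formula (2.2) gives the resulting tradeoff.

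Several limitations remain.

- The lower bounds concern SQ and low-degree algorithms, not all polynomial-time algorithms.
- For skewed designs without the balance condition, we determine the exponent only up to an additive $2$, and only for $k\le\sqrt d$.
- We do not treat discontinuous links or signals with a few large entries.
- Algorithm 1 combines network gradients through an explicit outer loop. Whether ordinary training finds the same low-degree signal is open.

## A Hermite Expansions under a Product Design

For a unit vector $\theta$, write $x=\langle\theta,z\rangle$, $\beta=\|\theta\|_\infty$ and $p_m=\sum_i\theta_i^m$. Note that $|p_m|\le\beta^{m-2}$. Let $M(t)=\mathbb Ee^{tz_1}$, and set
$$\mathcal E(t)=e^{-t^2/2}\prod_iM(\theta_it)=\exp\Big(\sum_{m\ge3}\frac{\kappa_mp_m}{m!}t^m\Big).$$
The symbol $[t^m]$ extracts a Taylor coefficient.

**Lemma A.1.** *Let $\phi$ be a smooth map from $\mathbb R$ to a Hilbert space, with all derivatives of polynomial growth. Let $a_l=\mathbb E\phi^{(l)}(Z)=\mathbb E[\phi(Z)\mathrm{He}_l(Z)]$. For fixed $m$, uniformly over unit vectors $\theta$ and sets $I$ of bounded size,*
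$$\mathbb E[\phi(x)\mid (z_i)_{i\in I}]=\sum_{l<3m}a_l\,[t^l]\Big\{\mathcal E(t)\prod_{i\in I}\frac{e^{t\theta_iz_i}}{M(\theta_it)}\Big\}+O_{L^2}(\beta^m).$$

*Proof.* Since $\mathrm{He}_l(x)/l!=[t^l]e^{tx-t^2/2}$, the formula is exact for the polynomial $\sum_{l<3m}a_l\mathrm{He}_l/l!$. Subtracting it, we may assume that $a_l=0$ for $l<3m$.

Call $\sum_i\theta_i\xi_i$ a *hybrid* if the $\xi_i$ are independent, each has law $\nu$ or $\mathcal N(0,1)$ or is zero, and boundedly many are zero. All moments of hybrids are uniformly bounded. We claim that every hybrid $x'$ satisfies
$$\|\mathbb E\phi(x')\|=O(\beta^m).\tag{A.1}$$

We use strong induction on $m$, for all such $\phi$ and all bounds on the number of zeros. The case $m=0$ is clear. For $m\ge1$, replace the $\xi_i$ by Gaussians one at a time, ending at $\mathbb E\phi(Z)=a_0=0$.

At step $i$, Taylor expand around the hybrid $x'_{-i}$ formed by the other terms, with remainder $O(|\theta_i|^{m+2})=O(\theta_i^2\beta^m)$. The terms of order $0$ and $1$ cancel. The Hermite coefficients of $\phi^{(j)}$ vanish below degree $3m-j$, so the induction hypothesis controls the other terms:

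- For $3\le j\le m+1$, we have $3(m-j+2)\le3m-j$. The term of order $j$ is therefore $O(|\theta_i|^j\beta^{m-j+2})=O(\theta_i^2\beta^m)$.
- The term of order $2$ cancels unless $\xi_i=0$. This happens boundedly often, and the term is then $O(\beta^2\beta^{m-1})$.

Summing over $i$ proves (A.1).

Finally, expand $\phi(x)$ in $u=\sum_{i\in I}\theta_iz_i$ around the hybrid $x-u$. By (A.1), the term of order $j<m$ has conditional expectation $O(|u|^j\beta^{m-j})$. Every fixed $L^p$ norm of $u$ is $O(\beta)$, so these terms and the remainder are $O_{L^2}(\beta^m)$. ∎

On $\Theta_k$ we have $\beta\le d^{-\iota/3}$. By choosing $m$ large, the error in Lemma A.1 becomes $O(d^{-A})$ for any prescribed constant $A$.

**Lemma A.2 (Power counting).** *Let $\theta\in\Theta_k(\nu)$, let $I$ have bounded size, and let $G_i$ be fixed power series. Then*
$$[t^m]\Big\{\mathcal E(t)\prod_{i\in I}G_i(\theta_it)\Big\}=O(\beta^{\omega(m)}).$$
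*The same bound holds in $L^2$ if the coefficients of $G_i$ are polynomials in $z_i$. If $m=ra$ and $G_i(0)=1$, the coefficient equals $(\kappa_rp_r/r!)^a/a!+O(\beta^{\omega(m)+2})$, where the main term is $1$ for $m=0$.*

*Proof.* The coefficient is a sum of boundedly many monomials. A monomial containing $a'$ power sums has size $O(\beta^{m-2a'})$. Every power sum that appears has order at least $r$, so $a'\le\lfloor m/r\rfloor$. When $m=ra$, the stated main term is the only monomial with $a'=a$. ∎

The function $\omega$ rises by one at each step, except that it falls by one on reaching a multiple of $r$. Since $r\ge4$, this gives two facts.

- **(Ω1)** If $r\mid m_0$, then $\omega(m)>\omega(m_0)$ for all $m\ge m_0-1$ with $m\ne m_0$.
- **(Ω2)** If $m'\ge m$, then $\omega(m')\ge\omega(m)$, unless $m'=m+1$ and $r\mid m'$.

## B Proof of the Upper Bound

### B.1 Properties of the Gradient Tensors

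Let $T_j=\mathbb E\hat T_j$, and write $\theta_I=\prod_{i\in I}\theta_i$. Apply Lemma A.1 to $\phi(x)=\langle\psi,\ell(x)\rangle_\mu$, whose coefficients are $a_l=\langle\psi,\zeta_l\rangle_\mu$. Multiply by $\prod_{i\in I}z_i$ and take expectations. For a tuple $I$ of $j$ distinct indices, this gives
$$T_j(I)=\theta_I\sum_{l\ge s}a_l\,[t^{l-j}]\Big\{\mathcal E(t)\prod_{i\in I}G(\theta_it)\Big\}+O(d^{-A}).\tag{B.1}$$
Here $G(t)=M'(t)/(tM(t))$, so $G(0)=1$, and the sum has boundedly many terms. By independence, $T_j(I)=0$ unless $I$ lies in the support of $\theta$.

Say that $T_j$ is *aligned with amplitude $F_j$* if, uniformly over tuples of distinct indices,
$$|T_j(I)-F_j\theta_I|=o(|F_j|)\,(|\theta_I|+k^{-j/2}).$$
The entries of $\theta^{\otimes j}$ with a repeated index have squared norm at most $j^2\beta^2$. Alignment therefore implies
$$\|T_j-F_j\theta^{\otimes j}\|_F=o(|F_j|).\tag{B.2}$$

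**Lemma B.1.** *In case (a) of Theorem 4.1, whenever $\Lambda_j>0$, the tensor $T_j$ is aligned with $F_j^2\gtrsim\Lambda_j$. In case (b), some $T_j$ with $j\le s$ is aligned with $k^j/F_j^2\lesssim k^{s(1-2/q)+2}$. In both cases, $T_s$ is aligned with $F_s=a_s$.*

*Proof.* (a) If $r\mid s-j$, let $l_0=s$. In the exceptional case of (2.1), let $l_0=s+1$. In both cases $a_{l_0}\ne0$ and $l_0-j=ra$ for an integer $a\ge0$. Set
$$F_j=a_{l_0}(\kappa_rp_r/r!)^a/a!.$$
Hölder's inequality gives $p_r\ge k^{1-r/2}$, so $F_j^2\gtrsim k^{-\omega(ra)}=\Lambda_j$. By Lemma A.2 and (Ω1), everything else in the sum in (B.1) is $O(\beta^{\omega(ra)+1})$. This is $o(|F_j|)$, because $\beta\le k^{-1/2}\log d$.

(b) Let $\delta=\max_{3\le m\le q}|\kappa_mp_m/m!|^{1/m}$. Since $p_q\ge k^{1-q/2}$, we have $k^{1/q-1/2}\lesssim\delta=o(1)$. Moreover $\beta=o(\delta)$, and $|p_m|^{1/m}=o(\delta)$ for $m>q$.

Define the polynomial $P(t)=\sum_{m=3}^q\kappa_mp_m\delta^{-m}t^m/m!$, whose largest coefficient has absolute value $1$. Write $e^{P(t)}=\sum_m\gamma_mt^m$, with $\gamma_m=0$ for $m<0$. The coefficient of $t^m$ in the braces of (B.1) is then $\delta^m(\gamma_m+o(1))$. Hence
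$$T_j(I)=\theta_I\,\delta^{s-j}\big(a_s\gamma_{s-j}+o(1)\big)+O(d^{-A}).$$

The numbers $\gamma_{s-1},\dots,\gamma_{s-q}$ cannot all vanish. If they did, the recurrence $m\gamma_m=\sum_{i\le q}i\,([t^i]P)\,\gamma_{m-i}$ would make $e^P$ a polynomial. A polynomial without complex zeros is constant, which contradicts $P\ne0$.

The admissible polynomials $P$ form a compact set. So some $j\le\min\{q,s\}$ has $|\gamma_{s-j}|\gtrsim1$. For this $j$,
$$k^j/F_j^2\lesssim k^{j+(s-j)(1-2/q)}\le k^{s(1-2/q)+2}.$$
The claim about $T_s$ follows from $\gamma_0=1$. ∎

Multilinear monomials are orthonormal under $\nu^{\otimes d}$, and $|\psi|\le1$. For every fixed tensor $W$, it follows that
$$\operatorname{Var}\langle\hat T_j,W\rangle\le j!\,\|W\|_F^2/b.\tag{B.3}$$
The Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of each entry of $\hat T_j-T_j$ by $Cp^{(j+1)/2}/\sqrt b$. Taking $p$ to be a large multiple of $\log d$ shows that, with probability $1-o(1)$,
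$$\|\hat T_j-T_j\|_\infty\le(\log d)^{j+1}/\sqrt b.\tag{B.4}$$

### B.2 Power Iteration

**Lemma B.2.** *Let $B$ be symmetric with $\|B-\lambda\theta\theta^\top\|_{\rm op}=o(|\lambda|)$. Suppose that, for all unit vectors $u,v$,*
$$\mathbb E\langle u,(\hat B-B)v\rangle^2\le\frac{\lambda^2}{d\log^6d}.$$
*Then power iteration with independent copies of $\hat B$ returns $v$ with $|\langle v,\theta\rangle|=1-o(1)$, with probability $1-o(1)$.*

*Proof.* Scale so that $|\lambda|=1$, and put $L=\log d$. The matrix $B$ has a unit eigenvector $e$ with $\|e-\theta\|=o(1)$ and eigenvalue $\pm1+o(1)$. Its other eigenvalues are $o(1)$.

With probability $1-o(1)$, the initial overlap $x_0=|\langle v_0,e\rangle|$ is at least $1/(L\sqrt d)$. By Markov's inequality and a union bound, with probability $1-O(1/L)$ every step satisfies
$$|\langle e,(\hat B-B)v_t\rangle|\le L^{-2}d^{-1/2},\qquad\|(\hat B-B)v_t\|\le L^{-2}.$$

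Suppose $x_t=|\langle v_t,e\rangle|\ge1/(L\sqrt d)$. Then $\hat Bv_t$ has a component of size at least $x_t/2$ along $e$, and a component of norm $o(1)$ orthogonal to $e$. Thus $x_{t+1}\ge\min\{10x_t,1/2\}$. The overlap reaches $1/2$ before the last step, and the last step raises it to $1-o(1)$. ∎

### B.3 Proof of Theorem 4.1

Let $K=\log^Cd$ with $C$ large. We first show that some candidate has alignment $1-o(1)$.

**Screening.** Suppose that $T_j$ is aligned and $b\gtrsim Kk^j/F_j^2$. By Lemma B.1, this covers case (b). It also covers case (a) when the first term of (2.2) attains the minimum.

If a vector is within $\varepsilon$ of a $k$-sparse vector in sup norm, its pruned version is within $2\sqrt{2k}\,\varepsilon$ of that vector in Euclidean norm. By (B.4) and alignment, the pruned fiber at $J$ therefore equals
$$F_j\theta_J\,\theta+o(|F_j|)\big(|\theta_J|+k^{-(j-1)/2}\big),$$
where the error is measured in Euclidean norm, uniformly in $J$.

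Since $\beta=o(1)$, the $j-1$ largest entries of $\theta$ all have magnitude at least $(2k)^{-1/2}$. The longest fiber thus has $|\theta_J|\gtrsim k^{-(j-1)/2}$, so its alignment is $1-o(1)$.

**Unfolding.** Suppose that $n^\star=d^{j/2}/\Lambda_j$ with $j\ge2$. Take $B=T_jT_j^\top$ and $\lambda=F_j^2$. By (B.2), the first hypothesis of Lemma B.2 holds.

The vectors $\hat T_j^\top u$ and $\hat T_j'^\top v$ are independent. Their means have norm $O(|F_j|)$, and by (B.3) their covariances have operator norm $O(1/b)$. Hence
$$\mathbb E\langle u,(\hat B-B)v\rangle^2\lesssim\frac{F_j^2}b+\frac{d^{j-1}}{b^2}\lesssim\frac{\lambda^2}{Kd},$$
and Lemma B.2 applies.

**Warm start.** Suppose that the third term of (2.2) attains the minimum, so that
$$n^\star\Lambda_j\,(n^\star\Lambda_1/d)^{j-2}=d.$$
We also have $n^\star\Lambda_j\le d^{j/2}$ and $n^\star\Lambda_1\le k$. Together these give $\sqrt d\le n^\star\Lambda_1\le d$, and in particular $bF_1^2\to\infty$.

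Take $B=T_j[\cdot,\cdot,g_1,\dots,g_{j-2}]$ and $\lambda=F_jF_1^{j-2}$. By (B.3), the covariance of $g_1\otimes\dots\otimes g_{j-2}$ has operator norm at most
$$(\|T_1\|^2+1/b)^{j-2}-\|T_1\|^{2(j-2)}=o(F_1^{2(j-2)}).$$
Combined with (B.2), this shows that $\|B-\lambda\theta\theta^\top\|_F=o(|\lambda|)$ with probability $1-o(1)$. Also with probability $1-o(1)$, Markov's inequality gives $\prod_i\|g_i\|^2\le(2F_1^2+d/b)^{j-2}\log d$.

Condition on such $g_i$. By (B.3),
$$\frac d{\lambda^2}\,\mathbb E\langle u,(\hat B-B)v\rangle^2\lesssim\frac{d\log d}{bF_j^2}\Big(1+\frac d{bF_1^2}\Big)^{j-2}\lesssim\frac{\log d}K.$$
Lemma B.2 applies again.

**Selection.** There are boundedly many candidates. By (B.2) and (B.3), each candidate $v$ has score $|a_s|\,|\langle v,\theta\rangle|^s+o(1)$ with probability $1-o(1)$. The selected candidate therefore has alignment $1-o(1)$. ∎

### B.4 Proof of Corollary 5.3

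Consider the statistic $\langle\hat T_1,\hat T_1'\rangle$. With independent labels, it has mean zero and variance at most $d/b^2$. Under the model, it has mean $\|T_1\|^2\gtrsim k^{-(s-1)/2}$ and variance at most $d/b^2+2\|T_1\|^2/b$. Thresholding at $\sqrt{d\log d}/b$ succeeds once $b\ge\sqrt d\,k^{(s-1)/2}\log d$. The ratio to $n^\star$ follows from the table in Section 5.2.

For the last claim, take a $(1/\log d)$-net of the $k$-sparse unit vectors. Its size is $e^{O(k\log d)}$. Score each point by the median of $\langle\hat T_s,v^{\otimes s}\rangle$ over $Ck\log d$ batches of size $\log^2d$. By (B.2) and (B.3), with high probability all medians equal $a_s\langle v,\theta\rangle^s+o(1)$. The point with the largest absolute score has alignment $1-o(1)$. ∎

## C Proof of the Lower Bounds

### C.1 The Prior and the Likelihood

**Reduction to symmetric designs.** Restrict to signals of the form $\theta=\sum_i\theta'_i(e_{2i-1}-e_{2i})/\sqrt2$, where $\theta'$ has $\lfloor k/2\rfloor$ nonzero entries of equal magnitude. These signals lie in $\Theta_k(\nu)$.

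The label depends only on the variables $z_i'=(z_{2i-1}-z_{2i})/\sqrt2$. Their law is symmetric and has the same value of $r$. Given $z'$, the pairs $(z_{2i-1},z_{2i})$ are independent of each other and of $(\theta,y)$.

Conditional expectation given $(z',y)$ therefore does not increase the degree or the error of an estimator, and it preserves the mean of a query. Halving $d$ and $k$ changes $n^\star$ by a constant factor. After decreasing $\iota$, we may thus assume that $\nu$ is symmetric.

**The prior.** Choose $k$ disjoint blocks of $N=\lfloor d/k\rfloor$ coordinates. Independently in each block, give one uniformly random coordinate a uniformly random sign. Set all other coordinates to zero. Call the resulting vector $\sigma$, and let $\theta=\sigma/\sqrt k$.

**The likelihood.** Let $Q=\nu^{\otimes d}\otimes\mu$. One sample has density $L_\theta=\ell(\langle\theta,z\rangle)\ge c_0$ with respect to $Q$.

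Let $R_j$ be the order-$j$ kernel in the Hoeffding decomposition of $\ell((z_1+\dots+z_k)/\sqrt k)$. Since $\nu$ is symmetric,
$$L_\theta=\sum_{I\subseteq\operatorname{supp}\sigma}R_{|I|}\big((\sigma_iz_i)_{i\in I}\big),\qquad\sum_j\binom kj\|R_j\|^2\lesssim1.\tag{C.1}$$

Let $\alpha\in\{0,1,2\}^d$ have support $I$, with $|I|\le k$. Define $u_\alpha$ as the part of $R_{|I|}((z_i)_{i\in I})$ that is odd in $z_i$ when $\alpha_i=1$ and even in $z_i$ when $\alpha_i=2$. Then
$$L_\theta=\sum_\alpha\sigma^\alpha u_\alpha.$$
The functions $u_\alpha$ do not depend on $\theta$ and are orthogonal in $L^2(Q)$. Each integrates to zero over any one coordinate in its support.

Write $w_\alpha=\|u_\alpha\|^2$ and $|\alpha|=\sum_i\alpha_i$. Fix $i_0=\lceil4s/\iota\rceil$. Call $\alpha$ *small* if its support has at most $i_0$ elements, and *large* otherwise.

**Lemma C.1.** *Every small $\alpha\ne0$ satisfies $w_\alpha\lesssim\max_j\Lambda_jk^{-\max\{j,|\alpha|\}}$.*

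*Proof.* By Lemma A.1 and inclusion-exclusion,
$$R_{|I|}=\sum_{l\ge s}\zeta_l\,[t^l]\Big\{\mathcal E(t)\prod_{i\in I}\Big(\frac{e^{tz_i/\sqrt k}}{M(t/\sqrt k)}-1\Big)\Big\}+O_{L^2}(d^{-A}),$$
with boundedly many terms in the sum. In each factor, the part odd in $z_i$ is divisible by $t$, and the part even in $z_i$ is divisible by $t^2$.

Put $a=|\alpha|$. By Lemma A.2, the $l$th term of $u_\alpha$ vanishes for $l<a$. Otherwise its squared norm is $O(k^{-a-\omega(l-a)})$.

If $a\ge s$, this is $O(\Lambda_sk^{-a})$, as required. Suppose $a<s$, and let $j\in[a,s]$ be the least index with $r\mid s-j$. The bound for $l=s$ equals $\Lambda_jk^{-j}$.

By (Ω2), the only term with a larger bound is $l=s+1$, and only when $r\mid s+1-a$. If $a\ge2$, that bound equals $\Lambda_{a-1}k^{-a}$. If $a=1$, then either $\zeta_{s+1}=0$ or the bound equals $\Lambda_1k^{-1}$. Taking $A$ large absorbs the error term. ∎

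Define
$$\tau=n\max_j\Lambda_jk^{-j},\qquad\rho=\max\{1/\bar k,\ \tau k/d\},\qquad\bar\rho=\max\{1/\bar k,\ k/d\}.$$
Note that $\bar\rho\le d^{-\iota}$ and $\bar\rho\le k/\bar k^2$. Also $n^\star\le k^s\le d^s$.

**Lemma C.2.** *Suppose $n\le n^\star/K$ with $K\ge1$. Then $\tau\le1/K$ and $1/k\le\rho\le\bar\rho$. If $|\alpha|=1$, then $nw_\alpha\lesssim\tau$. If $\alpha$ is small and $|\alpha|\ge2$, then*
$$nw_\alpha\,(k\rho)^{|\alpha|}(\bar k\rho)^{-2}\lesssim1/K.\tag{C.2}$$

*Proof.* All claims except (C.2) follow directly from (2.2) and Lemma C.1. Since $1/k\le\rho\le1$, Lemma C.1 bounds the left side of (C.2) by a constant times
$$\max_j\ n\Lambda_j\,\bar k^{-2}\rho^{\max\{j-2,0\}}.$$

The term $j=1$ is at most $k/(K\bar k^2)\le1/K$. For $j\ge2$, (2.2) gives $n\Lambda_j\le\bar k^j/K$. This settles $j=2$, and it settles all $j$ when $\rho=1/\bar k$.

Suppose instead that $\rho=\tau k/d>1/\bar k$. Then $k\bar k>d$, so $\bar k=\sqrt d$. For $j\ge2$ we have $n\Lambda_jk^{1-j}/d\le\bar k/d=1/\bar k$. The maximum defining $\tau$ is therefore attained at $j=1$, and $\rho=n\Lambda_1/d$.

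For $j\ge3$, the third term of (2.2) now gives $n\Lambda_jd^{-1}(n\Lambda_1/d)^{j-2}\le K^{-(j-1)}$. ∎

For the rest of the proof, let $D\le d^{\iota/30}$ and $K=(2D)^C$, with $C$ large.

### C.2 Proof of Theorem 5.1(a)

**Step 1: a dual certificate.** Fix an entry $Y=\theta_i\theta_{i'}$. Let $X_1,\dots,X_n$ be the samples, and write $L_t=L_\theta(X_t)$. For fixed samples and $S\subseteq[n]$, consider the joint cumulant under the prior
$$\mathcal K_S=\operatorname{cum}\big(Y,(L_t)_{t\in S}\big)=\sum_{(\alpha_t)_{t\in S},\ \alpha_t\ne0}\operatorname{cum}\big(Y,(\sigma^{\alpha_t})_{t\in S}\big)\prod_{t\in S}u_{\alpha_t}(X_t).$$
Grouping the moment-cumulant formula by the part that contains $Y$ gives
$$\mathbb E_\sigma\Big[Y\prod_{t}L_t\Big]=\sum_S\mathcal K_S\,\mathbb E_\sigma\prod_{t\notin S}L_t.\tag{C.3}$$

Let $\mathcal K_S^{\le D}$ retain the terms whose supports have total size at most $D$. Define
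$$U=\sum_S\frac{\mathcal K_S^{\le D}}{\prod_{t\in S}L_t}.$$

Let $f$ be scalar-valued of degree at most $D$. Its summands lie in $L^2(Q^{\otimes n})$, since $L_\theta\ge c_0$. Each discarded term integrates to zero over each of more than $D$ input entries. Every summand of $f$ ignores at least one of those entries.

Multiplying (C.3) by $f$ and integrating against $Q^{\otimes n}$ therefore gives $\mathbb E[fY]=\mathbb E[fU]$ under the model. It follows that
$$\mathbb E(f-Y)^2\ge\mathbb EY^2-\mathbb EU^2.$$

Given $\theta$, distinct summands of $U$ are orthogonal. To see this, integrate over a sample that belongs to only one of the two sets. Using $L_t\ge c_0$ again,
$$\mathbb EU^2\le\sum_Sc_0^{-|S|}\,\|\mathcal K_S^{\le D}\|_{L^2(Q^{\otimes n})}^2.$$

Now sum over $(i,i')$. The error of any matrix estimator of degree at most $D$ is at least $1-2\Sigma$, where
$$\Sigma=\sum_{H\ge0}\ \sum_{\alpha_0,\dots,\alpha_H}k^{-2}\prod_{h=1}^H\frac{nw_{\alpha_h}}{c_0}\ \operatorname{cum}(\sigma^{\alpha_0},\dots,\sigma^{\alpha_H})^2.$$
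Here $|\alpha_0|=2$, and $\alpha_1,\dots,\alpha_H$ are nonzero with supports of total size at most $D$.

**Step 2: counting patterns.** Call each $\alpha_h$ an *edge*, and call $\alpha_0$ the *root*. An *incidence* is a pair $(h,i)$ with $i\in\operatorname{supp}\alpha_h$. Its *exponent* is $\alpha_{h,i}\in\{1,2\}$. Let $E\le D+2$ be the number of incidences.

The cumulant vanishes unless two conditions hold:

- The edges are connected through the blocks they meet. This is because different blocks are independent.
- The total exponent in every block is even. This is because the signs are symmetric.

If $v$ distinct coordinates appear, every product of moments in the partition formula for the cumulant has magnitude at most $N^{-v}$. Since $H+1\le E$, the cumulant has magnitude at most $E^{2E}N^{-v}$.

A *pattern* records the exponents, the partition of the incidences by block, and their partition by coordinate. For given support sizes, there are at most $(2E^2)^E$ patterns. A pattern with $V$ blocks and $v\ge V$ coordinates has at most $k^VN^v$ realizations.

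Since $k/N\le2k^2/d$, a pattern contributes to $\Sigma$ at most $(CE^4)^E$ times
$$W=\Big(\frac{k^2}d\Big)^Vk^{-2}\prod_{h=1}^Hnw_{\alpha_h}.$$

**Step 3: the weight of a pattern.** Call an edge a *leaf* if $|\alpha_h|=1$, and a *core edge* otherwise. The root is a core edge.

A leaf meets only one block. So the core edges are connected on their own, and each block $B$ of the pattern has $\delta_B\ge1$ core incidences. If there are $H_c$ core edges besides the root, connectivity gives
$$\sum_B(\delta_B-1)\ge H_c.\tag{C.4}$$

Suppose a block has exactly one core incidence, and its exponent is $1$. By parity, the block contains a leaf. Choose one such leaf and call it *attached*. All other leaves are *free*.

Assign a *charge* to each core incidence. In a small edge, an incidence with exponent $e$ has charge $(k\rho)^e$. In a large edge, every incidence has charge $k\bar\rho$. All charges are at least $k\rho\ge1$. We claim that every block satisfies
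$$\frac{k^2}d\,\tau^{\mathbf 1\{B\text{ has an attached leaf}\}}\le(\bar k\rho)^{-2(\delta_B-1)}\prod_{\text{core incidences in }B}\text{charge}.\tag{C.5}$$

There are three cases.

- If $\delta_B\ge2$, the right side is at least $(k/\bar k)^2\,(k/(\bar k^2\rho))^{\delta_B-2}$. This is at least $k^2/d$, because $\bar k^2\le d$ and $\rho\le k/\bar k^2$.
- If $\delta_B=1$ with exponent $2$, use $k^2/d\le\min\{(k\rho)^2,k\bar\rho\}$.
- If $\delta_B=1$ with exponent $1$, use $\tau k^2/d\le k\rho$.

Multiply (C.5) over all blocks. Since $\bar k\rho\ge1$, inequality (C.4) lets us give a factor $(\bar k\rho)^{-2}$ to each non-root core edge. Thus $W$ is bounded by a product of one factor per edge:

| Edge | Factor | Reason |
|---|---|---|
| root | $\rho^2$ | $k^{-2}(k\rho)^2=\rho^2$ |
| attached leaf | $C$ | its factor $\tau$ was used in (C.5) |
| free leaf | $C/K$ | Lemma C.2 |
| small core edge | $C/K$ | (C.2) |
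| large edge with support size $i$ | $Cn(D\bar\rho)^i$ | $w_\alpha\lesssim(D/k)^i$ by (C.1) |

**Step 4: summation.** The counting factors and constants above cost at most $R/8$ per incidence, where $R=C'(D+2)^6$ and $C'$ is a large constant.

Each attached leaf is paired with a distinct core incidence. Move a factor $R$ from the leaf to that incidence. Each attached leaf then costs $1/8$, and each core incidence costs at most $R^2$. Summing over the type and support size of every edge gives
$$\Sigma\le2R^4\rho^2\sum_{H\ge0}\Big(\frac18+\frac RK+\frac{i_0R^{2i_0}}K+n\sum_{i>i_0}(R^2D\bar\rho)^i\Big)^H.$$

We have $R^2D\bar\rho\le d^{-\iota/2}$ and $n\le d^s$, so the last term in parentheses is $o(1)$. For $C$ large in the definition of $K$, the whole parenthesis is at most $1/2$. Hence $2\Sigma\le8R^4d^{-2\iota}\le d^{-\iota}$ for large $d$. ∎

### C.3 Proof of Theorem 5.1(b)

For a query $h$, the oracle returns $\langle h,u_0\rangle_Q$ whenever this is a legal answer. Otherwise it returns the true mean $\bar h$. The first answer does not depend on $\theta$, and its error is
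$$\Delta(\sigma)=\sum_{\alpha\ne0}\sigma^\alpha\sqrt{w_\alpha}\,h_\alpha.$$
Here $h_\alpha$ is the coefficient of $h$ on the normalized function $u_\alpha$. Bessel's inequality gives $\sum_{\alpha\ne0}h_\alpha^2\le V:=\operatorname{Var}_Qh$.

Since $L_\theta\ge c_0$, we have $c_0V\le\bar h(1-\bar h)$. The first answer is therefore legal whenever $n\Delta^2\le c_0V$.

Let $p=2D$. Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ contains the terms with $|\alpha|=1$. Khintchine's inequality, applied conditionally on the support, and Lemma C.2 give
$$n\|\Delta_1\|_{L^p}^2\lesssim pV/K.$$

For $\Delta_2$, let $\sigma'$ be an independent copy of $\sigma$, and put $\chi=\sum_{|\alpha|\ge2}w_\alpha\sigma^\alpha\sigma'^\alpha$. Cauchy–Schwarz on $p$th tensor powers gives $\mathbb E\Delta_2^p\le V^{p/2}(\mathbb E\chi^p)^{1/2}$. Equivalently,
$$\|\Delta_2\|_{L^p}^2\le V\|\chi\|_{L^p}.$$

Let $m$ be the size of the intersection of the two supports. It is $\mathrm{Binomial}(k,1/N)$, so $\|m\|_{L^{pi_0}}\lesssim k^2/d+p$. Given the supports, the products $\sigma_i\sigma'_i$ on the intersection are independent uniform signs. We bound the small and large terms of $\chi$ separately.

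**Small terms.** Group the small $\alpha$ by their numbers of ones and twos. There are boundedly many groups, and $w_\alpha$ is constant on each.

By Bonami's hypercontractive inequality, the sum of $\sigma^\alpha\sigma'^\alpha$ over one group has conditional $L^p$ norm at most $(pm)^{|\alpha|/2}$. Its unconditional norm is thus $O(p^{2i_0}(k/\bar k)^{|\alpha|})$.

Since $\rho\ge1/\bar k$ and $|\alpha|\geq 2$, inequality (C.2) gives $nw_\alpha(k/\bar k)^{|\alpha|}\lesssim1/K$. The small terms therefore contribute $O(p^{2i_0}/K)$ to $n\|\chi\|_{L^p}$.

**Large terms.** By (C.1), their sum has absolute value at most
$$\sum_{i>i_0}\binom mi\|R_i\|^2\lesssim(m/k)^{i_0}.$$
They contribute $O(n(p\bar\rho)^{i_0})=o(1)$ to $n\|\chi\|_{L^p}$.

Combining these bounds, for $C$ large we get $n\|\Delta\|_{L^p}^2\le e^{-2}c_0V$. By Markov's inequality, the first answer to any fixed query is illegal with probability at most $e^{-2D}$.

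Fix the algorithm's internal randomness, and run it on the answers $\langle h,u_0\rangle_Q$. This produces at most $e^D$ queries and an output $v$, none of which depends on $\theta$. With probability at least $1-e^{-D}$, all these answers are legal, so the real run also outputs $v$. Finally, $\mathbb E\langle v,\theta\rangle^2\le1/(kN)\le2/d$. ∎
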